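# Convergence Rates for Non-Smooth Densities from Their One-Dimensional Sections

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classes of bounded densities on $[0,1]^D$ can be estimated in $L^1$, and how fast, when no smoothness is assumed. We show that a class admits a uniform rate exactly when its restrictions to axis-parallel lines have finite entropy. We then derive a rate from these one-dimensional entropies and prove that it is the best they can guarantee, up to one logarithmic factor. For example, sections with fat-shattering dimension $O(a^{-1/\beta})$ give the rate $n^{-\beta/(2\beta+D)}+n^{-1/D}$ up to logarithms, without any continuity. The method also shows that a joint distribution with bounded dependence is learnable whenever its full conditionals are. Finally, one polynomial-time estimator attains the minimax rates, up to logarithms, for densities whose sections are piecewise polynomial, piecewise smooth, or log-concave.

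## 1 Introduction

Consider independent observations

$$X_1,\dots,X_n\sim f^*$$

from an unknown density on $[0,1]^D$. If $f^*$ has $\beta$ derivatives, the optimal $L^1$ error is of order $n^{-\beta/(2\beta+D)}$. Many densities have jumps or peaks, and one would like to know what replaces smoothness for them.

Imaizumi, Maehara and Yoshida [17] proposed to use the regularity lemma of graph theory. They approximate $f^*$ by a histogram on a product partition built from a random grid, and state the rate $\widetilde O(1/\sqrt{\log n})$ for all bounded densities. They leave open whether an optimal estimator can run in polynomial time.

That rate cannot hold. For any sequence of estimators, some bounded density makes the error decay arbitrarily slowly along a subsequence [9]. The regularity lemma controls integrals over product sets, whereas [17] uses it to control the $L^1$ norm. The questions behind that work therefore remain.

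We answer them in terms of the *sections* of a density, the functions of one variable obtained by fixing all other variables. Up to scale, these are its full conditional densities. We assume nothing about how a section depends on the fixed variables. Our contributions are the following.

- We derive a convergence rate from the entropies of the sections (Theorem 1). It tends to zero for every class that has a uniformly consistent estimator, and it cannot be improved in terms of those entropies beyond a factor $\log n$ (Theorem 4).
- Without any reference measure, learnable conditionals and bounded dependence imply a learnable joint distribution (Theorem 2).
- We give an adaptive polynomial-time estimator (Theorem 3) that is minimax optimal up to logarithms on three classes of discontinuous densities (Theorem 5). For log-concave conditionals, the rate is $n^{-2/(D+4)}$ when $D\le4$ and $n^{-1/D}$ when $D\ge4$.

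## 2 Preliminaries

### 2.1 Notations

Let $I=[0,1]$, let $\lambda$ be Lebesgue measure, and fix $D\ge2$ and $B\ge2$. All functions are measurable. The section of $f$ along axis $d$ at $y\in I^{D-1}$ is $f_{d,y}:I\to\mathbb R$. We write

$$\rho_a(u,v):=\lambda(|u-v|>a),$$

so that $\rho_{a+b}(u,w)\le\rho_a(u,v)+\rho_b(v,w)$. An *$(a,s)$-net* of a class contains, for each member $f$, some $g$ with $\rho_a(f,g)\le s$.

Unless stated otherwise, $C,c>0$ depend only on $D$, $B$ and the degree $r$ of Section 3.2. The symbol $\widetilde O$ hides powers of $\log n$.

### 2.2 Density Estimation Problem

Let $\mathcal F$ be a nonempty class of densities on $I^D$ with values in $[0,B]$. Its minimax risk is

$$\mathcal R_n(\mathcal F):=\inf_{\widehat f}\sup_{f^*\in\mathcal F}\mathbb E\|\widehat f-f^*\|_1 .$$

We denote the law of $X_1$ by $P$ and the empirical measure by $P_n$.

### 2.3 Szemerédi Partitions and Sectional Entropy

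A finite set $\mathcal U$ of functions $I\to[0,B]$ is an *$(a,s)$-dictionary* for $\mathcal F$ along axis $d$ if

$$\int_{I^{D-1}}\min_{u\in\mathcal U}\rho_a(f_{d,y},u)\,dy\le s\qquad\text{for all }f\in\mathcal F .$$

For $a\in(0,B]$ and $s\in(0,1]$, the *sectional entropy* $H_d(a,s)$ is the least value of $1+\log|\mathcal U|$ over these dictionaries. It is infinite if none exists.

For $D=2$, group the rows of $f$ by their nearest dictionary element, and do the same for the columns. The histogram on this Voronoi partition is within $4(a+Bs)$ of $f$ in $L^1$. This is the strong form of a Szemerédi partition found in [2, 20]. However, it may have exponentially many cells in $H_1+H_2$, and their shapes depend on $f$. The next lemma gives a description of length only $O(H_1H_2/s)$.

**Lemma 1.** *Let $\mathcal F$ be any set of functions $I^D\to[0,B]$, with an $(a,s)$-dictionary $\mathcal U_d$ along each axis. Put $h=(2/s)^{D-1}\prod_d(1+\log|\mathcal U_d|)$.*

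1. *From the dictionaries one can generate a random list of at most $e^h/2$ functions $I^D\to[0,B]$ such that every $f\in\mathcal F$ satisfies $\mathbb E\min_g\rho_{2^Da}(f,g)\le8^{D-1}s$, where $g$ runs over the list.*
2. *$\mathcal F$ has a $(2^{D+1}a,8^Ds)$-net of size at most $e^h$.*

*The same holds on any product of $D$ probability spaces.*

Our rate is defined by

$$s_n(a):=\inf\Big\{s\in(0,1]:\ \prod_{d=1}^DH_d(a,s)\le na^2s^D\Big\},\qquad \varepsilon_n:=\int_0^Bs_n(a)\,da,\tag{1}$$

with $\inf\emptyset=1$. Informally, $s_n(a)$ is the volume on which an error of height $a$ can go unnoticed. The function $s_n$ is nonincreasing, and $\varepsilon_n\ge n^{-1/2}$.

## 3 Sectional Density Estimators

The first estimator applies to every class but is computationally expensive. The second uses the order of $I$ and runs in polynomial time.

### 3.1 Layered Estimator

For $j\ge0$ put

$$a_j=2^{-j}B,\qquad b_j=2^{-D-4}a_j,\qquad t_j=2s_n(b_j).$$

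Let $J$ be the largest $j\ge1$ with $t_j<1$. If there is none, set $J=0$ and output any member of $\mathcal F$. For $1\le j\le J$, Lemma 1 at $(b_j,t_j)$ and (1) give an $(a_j/8,8^Dt_j)$-net $\mathcal N_j$ with

$$\max\{1,\log|\mathcal N_j|\}\le na_j^2t_j.\tag{2}$$

Let $\Psi_j$ consist of the functions $\operatorname{sign}(u-v)\mathbb 1\{|u-v|>a_j/2\}$ with $u,v\in\mathcal N_j$. For $\psi=(\psi_1,\dots,\psi_J)\in\prod_j\Psi_j$, let $\phi_\psi(x)$ be the first nonzero value among $\psi_1(x),\dots,\psi_J(x)$, or $0$ if all vanish. Thus tests for large differences take priority over tests for small ones. Define

$$w(\psi)=\sum_{j=1}^Ja_j\lambda(\psi_j\ne0),\qquad T(g)=\max_\psi\Big\{\Big|P_n\phi_\psi-\int g\phi_\psi\,d\lambda\Big|-\frac{w(\psi)}{32}\Big\}.$$

The *layered estimator* $\widehat f^L$ minimizes $T$ over $\mathcal F$ to within $1/n$. Since $T(g)$ depends on finitely many bounded integrals of $g$, it can be chosen from a fixed finite subset of $\mathcal F$.

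### 3.2 Nested Estimator

Fix $r\ge1$. Let $\Pi_r$ be the polynomials of degree at most $r$ in each variable. Put $n'=n/\log^2n$, and let $M$ be the largest power of two with $M^D\le n'$. Below, $Q$ runs over the dyadic cubes of side at least $1/M$, and $|Q|$ is its volume.

A *candidate* is a sum $g=\sum_Qq_Q\mathbb 1_Q$, where each $q_Q\in\Pi_r$ has coefficients in $n^{-1}\mathbb Z\cap[-n^{r+1},n^{r+1}]$. The cubes may be nested, so a small peak can be added without subdividing its surroundings.

Let $e_{Q,\nu}$ be the monomials of $\Pi_r$ in the coordinates that map $Q$ onto $I^D$. Define

$$\sigma_Q=\sqrt{|Q|/n'},\qquad \Delta_Q(g)=\max_\nu\Big|\int_Qe_{Q,\nu}\,(g\,d\lambda-dP_n)\Big|,$$

$$\operatorname{pen}(g)=\sum_{Q:\,q_Q\ne0}\sigma_Q,\qquad \Phi(g)=\operatorname{pen}(g)+\sum_Q(\Delta_Q(g)-\sigma_Q)_+ .$$

Let $\widehat g$ minimize $\Phi$. The *nested estimator* $\widehat f^N$ is its normalized positive part, or the uniform density if that part vanishes.

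The minimizer is found by dynamic programming. The state of $Q$ consists of the inherited polynomial $\sum_{Q'\supsetneq Q}q_{Q'}$ and the moments $\int_Qx^\nu g$ for the monomials of $\Pi_r$. These numbers have size $n^{O(1)}$ and a common denominator $n^{O(1)}$, so there are $n^{O(1)}$ states. The terms of $\Phi$ belonging to $Q$ depend only on its state and $q_Q$. The moments of $Q$ are the sums of those of its $2^D$ children. Hence the least cost of each subtree in each state can be computed from the leaves upward in $n^{O(1)}$ operations, with an exponent depending on $D$ and $r$.

## 4 Convergence Analysis

Proofs are given in the supplementary material. Except in Section 4.2, we impose one standing condition.

**Assumption 1.** *The density $f^*$ takes values in $[0,B]$.*

### 4.1 Convergence Rate of the Layered Estimator

**Theorem 1.** *For every class $\mathcal F$, every $f^*$ and every $n$,*

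$$\mathbb E\|\widehat f^L-f^*\|_1\le5\inf_{f\in\mathcal F}\|f-f^*\|_1+C\varepsilon_n .$$

**Corollary 1.**

1. *Suppose $H_d(a,s)=O(a^{-\alpha_d}s^{-\gamma_d})$ with $\alpha_d,\gamma_d\ge0$, and put $\alpha=\sum_d\alpha_d$, $\gamma=\sum_d\gamma_d$. Then*
$$\mathcal R_n(\mathcal F)=O\big(n^{-1/\max\{2+\alpha,\;D+\gamma\}}\big),$$
*with an additional factor $\log n$ if $2+\alpha=D+\gamma$.*
2. *If the set of all sections along each axis has fat-shattering dimension $O(a^{-1/\beta})$ at scale $a$, then*
$$\mathcal R_n(\mathcal F)=\widetilde O\big(n^{-\beta/(2\beta+D)}+n^{-1/D}\big).$$
3. *If the set of all sections along axis $d$ has pseudo-dimension $V_d\ge1$, then $\mathcal R_n(\mathcal F)=\widetilde O\big((V_1\cdots V_D/n)^{1/D}\big)$.*

These results use only that $\lambda$ is a product probability measure, so each coordinate may itself be a block of variables. For two blocks, part 3 says that parametric sections force a nearly parametric joint rate, however their parameters vary.

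### 4.2 Unknown Reference Measure

Let $\|\cdot\|$ be the variation norm of a signed measure. Let $\mathcal C_d$ be a class of distributions on a standard Borel space. Suppose it can be estimated with expected error at most $\delta$ from $n_d(\delta)\ge1$ observations.

**Theorem 2.** *Consider all distributions $P$ on the product space such that*

- *the conditional law of coordinate $d$ given the others lies in $\mathcal C_d$ almost surely, for each $d$;*
- *$P\le B\,\mu_1\otimes\cdots\otimes\mu_D$, where the $\mu_d$ are the unknown marginals of $P$.*

*For $\epsilon\in(0,1)$, this class can be estimated with expected error $C\epsilon$ from*

$$(B/\epsilon)^C\prod_{d=1}^Dn_d\big((\epsilon/B)^3\big)$$

*observations. Here $C$ depends only on $D$.*

Some limit on dependence is necessary. A distribution on the diagonal has point masses as conditionals, yet its marginal is arbitrary.

### 4.3 Convergence Rate of the Nested Estimator

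Call an interval *$a$-bad* for a section if no polynomial of degree at most $r$ is within $a$ of the section almost everywhere on it. Consider the number of $a$-bad intervals among the dyadic intervals of one length. Let $k(a)$ be one plus the supremum of this number over all lengths and all sections of $f^*$.

**Theorem 3.** *For every $f^*$ and $n\ge3$,*

$$\mathbb E\|\widehat f^N-f^*\|_1\le C(\log n)^3\kappa_n,\qquad \kappa_n:=\int_0^B\min\Big\{1,\frac{k(a)}{(n'a^2)^{1/D}}\Big\}\,da .$$

The quantity $\kappa_n$ is (1) with $k(a)$ in place of each $H_d$ and $n'$ in place of $n$. The estimator knows neither $k$ nor $B$.

### 4.4 Minimax Optimality

**Theorem 4.**

1. *If all $H_d(a,s)$ are finite, then $\varepsilon_n\to0$. Otherwise $\inf_n\mathcal R_n(\mathcal F)>0$.*
2. *Let $h_1,\dots,h_D$ be finite functions, nonincreasing in each argument, with $h_d(a,s)\ge8\log(4B/(as))$. Define $\bar s_n$ and $\bar\varepsilon_n$ from them by (1). There is a class with $H_d\le h_d$ for all $d$ such that, for all $n\ge2$,*
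$$\mathcal R_n(\mathcal F)\ge c\sup_aa\,\bar s_n(a)\ge c'\,\bar\varepsilon_n/\log n .$$

For positive $\alpha_d,\gamma_d$ with $2+\alpha\ne D+\gamma$, the first lower bound matches Corollary 1(1) up to a constant. We next determine the rates of three specific classes.

**Theorem 5.** *Fix $K\ge2$ and $\beta,L>0$, and take $r\ge\max\{1,\lceil\beta\rceil-1\}$. Let $\mathcal F$ consist of all densities bounded by $B$ whose sections satisfy a given condition of Table 1, and let $v_n$ be the corresponding rate. Then*

$$\mathcal R_n(\mathcal F)=\Omega(v_n),\qquad \sup_{f^*\in\mathcal F}\mathbb E\|\widehat f^N-f^*\|_1=\widetilde O(v_n).$$

| Condition on every section | Rate $v_n$ |
|---|---|
| At most $K$ polynomial pieces of degree at most $r$ | $n^{-1/D}$ |
| At most $K$ pieces, each $\beta$-Hölder with constant $L$ | $n^{-\beta/(2\beta+D)}+n^{-1/D}$ |
| Log-concave | $n^{-2/(D+4)}+n^{-1/D}$ |

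Table 1: Minimax $L^1$ rates, up to logarithms. The pieces are intervals that may change from one section to another.

### 4.5 Discussions

The two terms in the rates have different causes. The first comes from low perturbations spread over the whole cube, as in the smooth theory. The second comes from tall perturbations on cells of volume $1/n$, placed so that each line meets only one of them. Such cells leave the sections simple, but together they have volume of order $n^{-1/D}$.

This is why we keep height and volume as separate parameters. The first class of Table 1 has $L^1$ entropy at least of order $\epsilon^{-(D-1)}$. The usual entropy bound [24] therefore cannot give more than $n^{-1/(D+1)}$.

Theorem 4(2) concerns the worst class with given sectional entropies. A particular class may be easier. For instance, very smooth densities can be estimated faster than $n^{-1/D}$ when $D\ge3$.

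## 5 Comparison with Related Work

The proposal to study non-smooth densities through product partitions and random grids is due to [17]. Regularity in $L^1$ under bounded VC dimension is due to [2, 20]. Holzman, Moran and Shlimovich [15] use VC dimension along axis-parallel lines, together with a dependence condition, to estimate probabilities of events on product spaces. Their work is the closest to ours in its assumptions. We instead estimate the whole distribution, allow real-valued sections of unbounded dimension, and obtain sharp exponents.

The decoding argument in Lemma 1 adapts the list decoding of tensor codes by Gopalan, Guruswami and Raghavendra [14]. The layered estimator is a multiscale form of the minimum distance method [10, 24]. Theorem 2 borrows from [4] the device of running a learner on all subsamples. Models specified through their conditionals are surveyed in [3].

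Rates for piecewise smooth functions are known when the pieces are jointly smooth and have regular boundaries [16, 19]. Table 1 imposes conditions only along lines. Convex classes defined by smoothness along lines are studied under squared loss in [22]. Rates for jointly log-concave densities appear in [18]. Log-concavity of the conditionals is a weaker property, familiar from Gibbs sampling [13]. For that class, the best earlier guarantee we know is the histogram rate $n^{-1/(D+2)}$, which follows from bounded variation.

Efficient estimators are available for piecewise polynomials on the line [7] and for multivariate histograms [11]. Their guarantees count cells, whereas $\Phi$ charges a cube by the square root of its volume. The nested estimator also draws on dyadic dynamic programming [12], multiscale residual tests [21], and decompositions by local polynomial approximation [8]. Passing from polynomials on lines to a joint polynomial is an idea from low-degree testing [5].

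## 6 Conclusion

One-dimensional sections decide whether a class of bounded densities can be estimated uniformly. They also yield a rate that is sharp in the worst case, up to a logarithm. For piecewise smooth or log-concave sections, the minimax rate is attained up to logarithms in polynomial time. Removing the logarithms and making the running time practical remain open.

---

# Supplementary Material

We use the following consequence of Jensen's inequality. If $\theta>0$ and $\mathbb Ee^{\theta W_i}\le1$ for $i=1,\dots,N$, then

$$\mathbb E\max_iW_i\le\theta^{-1}\log N.\tag{3}$$

## A Proof of Lemma 1

For $d\ge2$, draw $m_d=\lceil(1+\log|\mathcal U_d|)/s\rceil$ independent uniform points. Let $Z_d$ be this indexed family and $\lambda_d$ its empirical measure.

Given $f\in\mathcal F$, we construct functions $g_j$ on $I^j\times Z_{j+1}\times\cdots\times Z_D$. Put $c_j=(2^j-1)a$. Let $e_j$ be the expected measure of $\{|g_j-f|>c_j\}$ under $\lambda^j\otimes\lambda_{j+1}\otimes\cdots\otimes\lambda_D$. Ties are always broken by a fixed order.

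*Encoding.* For each $y\in Z_2\times\cdots\times Z_D$, let $g_1(\cdot,y)$ be the element of $\mathcal U_1$ nearest to $f_{1,y}$ in $\rho_a$. Then $e_1\le s$. For a given grid, the number of possible $g_1$ is at most $|\mathcal U_1|^{m_2\cdots m_D}\le e^h/2$.

*Decoding.* Let $j\ge2$ and $y\in I^{j-1}\times Z_{j+1}\times\cdots\times Z_D$. On the line through $y$ along axis $j$, the function $g_{j-1}$ gives values $v$ on $Z_j$. Define $g_j$ on this line as the $u\in\mathcal U_j$ minimizing $\lambda_j(|u-v|>c_{j-1}+a)$. This step does not use $f$.

To bound its error, let $\varphi=f_{j,y}$ and let $u^*\in\mathcal U_j$ minimize $\rho_a(\varphi,\cdot)$. Since $c_j=2c_{j-1}+a$, two triangle inequalities and the choice of $u$ give

$$\lambda_j(|u-\varphi|>c_j)\le2\lambda_j(|v-\varphi|>c_{j-1})+\lambda_j(|u^*-\varphi|>a).\tag{4}$$

Draw $y$ from $\lambda^{j-1}\otimes\lambda_{j+1}\otimes\cdots\otimes\lambda_D$. It is uniform on $I^{D-1}$ and independent of $Z_j$. So the right side of (4) has expectation at most $2e_{j-1}+s$.

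For a fixed set $A$ we have $\mathbb Ee^{-m_j\lambda_j(A)}\le e^{-m_j\lambda(A)/2}$. Conditionally on $y$, apply (3) with $\theta=m_j/2$ to the sets $A_{u'}=\{|u'-\varphi|>c_j\}$, $u'\in\mathcal U_j$. This gives

$$\mathbb E\max_{u'}\{\lambda(A_{u'})-2\lambda_j(A_{u'})\}\le2s.$$

Together with (4), we obtain $e_j\le4e_{j-1}+4s$, and hence $e_D\le8^{D-1}s$. Decoding every possible $g_1$ produces the list in part 1.

For part 2, take a finite subset of $\mathcal F$ with $\rho_{2^{D+1}a}>8^Ds$ between any two members. By Markov's inequality, for some realization of the list, at least half of the members have a list element with $\rho_{2^Da}\le2\cdot8^{D-1}s$. No list element serves two members. The subset therefore has at most $e^h$ members, and a maximal such subset is the required net. ∎

## B Proofs of Theorem 1 and Corollary 1

Put $\eta=a_J+\sum_{j=1}^Ja_jt_j$. We have $b_js_n(b_j)\le2\int_{b_j/2}^{b_j}s_n$ and $a_J\le2a_{J+1}t_{J+1}$. Hence $\eta\le C\varepsilon_n$. If $J=0$, then $\eta=B$ and the theorem is immediate.

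**Step 1: the tests detect distance.** We claim that for any $f,g\in\mathcal F$ some $\psi$ satisfies

$$\int\phi_\psi(f-g)\ge\|f-g\|_1-C\eta,\qquad w(\psi)\le8\|f-g\|_1+C\eta.\tag{5}$$

Choose net approximations $u_j,v_j\in\mathcal N_j$ of $f,g$, and let $\psi_j$ be their test. Outside a set $E_j$ of measure at most $Ct_j$, the difference $u_j-v_j$ is within $a_j/4$ of $f-g$. So two statements hold outside $E_j$:

- if $\psi_j\ne0$, then $|f-g|>a_j/4$ and $\psi_j=\operatorname{sign}(f-g)$;
- if $|f-g|>a_j$, then $\psi_j\ne0$.

Suppose $|f-g|(x)\in(a_i,2a_i]$ with $1\le i\le J$. Then $\phi_\psi(x)$ has the correct sign unless $x\in E_j$ for some $j\le i$. In that case $|f-g|(x)\le2a_j$. Therefore

$$|f-g|-\phi_\psi(f-g)\le2a_J+4\sum_ja_j\mathbb 1_{E_j},$$

which gives the first inequality in (5). The second follows from $\lambda(\psi_j\ne0)\le\lambda(|f-g|>a_j/4)+Ct_j$ and $\sum_{j:\,a_j<4z}a_j\le8z$.

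**Step 2: the weight absorbs the noise.** Let

$$W=\max_\psi\{|(P_n-P)\phi_\psi|-w(\psi)/32\}.$$

Let $\phi^{(j)}$ be the first nonzero value among $\psi_j,\dots,\psi_J$, with $\phi^{(J+1)}=0$. Put $\delta_j=\phi^{(j)}-\phi^{(j+1)}$. Then $\phi_\psi=\sum_j\delta_j$ and $|\delta_j|\le2\cdot\mathbb 1\{\psi_j\ne0\}$. Moreover, $\delta_j$ depends only on $\psi_j,\dots,\psi_J$.

Take $\theta_j=a_j/(128B)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, and $P\delta_j^2\le4B\lambda(\psi_j\ne0)$,

$$\mathbb E\exp\Big(n\theta_j\Big\{\pm(P_n-P)\delta_j-\frac{a_j}{32}\lambda(\psi_j\ne0)\Big\}\Big)\le1 .$$

Apply (3) for each $j$, and use (2) and $\sum_{j\le i}a_j^{-1}\le2/a_i$. We get

$$\mathbb EW\le C\sum_{j=1}^J\frac1{a_j}\sum_{i=j}^Ja_i^2t_i\le C\eta .$$

**Step 3.** Fix $f\in\mathcal F$ and apply (5) to $f$ and $\widehat f^L$:

$$\|f-\widehat f^L\|_1\le T(f)+T(\widehat f^L)+\frac{w(\psi)}{16}+C\eta\le2T(f)+\frac1n+\frac12\|f-\widehat f^L\|_1+C\eta .$$

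Also $T(f)\le W+\|f-f^*\|_1$. Rearranging, adding $\|f-f^*\|_1$ and taking expectations proves Theorem 1. ∎

**Proof of Corollary 1.** In part 1, $s_n(a)\le\min\{1,C(na^{2+\alpha})^{-1/(D+\gamma)}\}$, with $C$ depending on the class. Integration gives the claim.

For parts 2 and 3 we use the following bound from [1]. Suppose a class with values in $[0,B]$ has fat-shattering dimension less than $V$ at scale $a/8$, where $V\ge1$. Then on any $m$ points it has a sup-norm cover of radius $a/2$ and logarithmic size at most $CV\log^2(2Bm/a)$.

Take $N\ge2$ sections with $\rho_a>s$ between any two. With positive probability, $m=\lceil2\log N/s\rceil$ random points separate every pair by more than $a$. Hence $\log N\le CV\log^2(2Bm/a)$. Solving for $N$ and taking a maximal such family gives

$$H_d(a,s)\le CV\log^2(2BV/(as)).$$

Values of $a$ or $s$ below $1/n$ contribute $O(1/n)$ to (1), so this logarithm costs only powers of $\log n$. Part 2 now follows as in part 1, with $\alpha_d=1/\beta$ and $\gamma_d=0$. For part 3 we may assume $\prod_dV_d\le n$, and we take $V=V_d+1$. ∎

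## C Proof of Theorem 2

Put $\delta=(\epsilon/B)^3$, $n_d=n_d(\delta)$, $\mu=\bigotimes_d\mu_d$ and $f=dP/d\mu\in[0,B]$. For an axis $d$, write $f_{d,y}\,\mu_d=\omega(y)P^y$, where $P^y$ is the conditional law and $\omega(y)=\int f_{d,y}\,d\mu_d\le B$. The other coordinates have law $\omega\,\mu_{-d}$.

*A list of conditionals.* Take $\lceil n_dB/\delta^2\rceil$ observations of coordinate $d$. Run the estimator for $\mathcal C_d$ on every subsequence of length $n_d$. The outputs form a list $\mathcal L_d$ with $\log|\mathcal L_d|\le n_d\log(2eB/\delta^2)$.

If $\omega(y)\ge\delta$, then $P^y\le(B/\delta)\mu_d$. Rejection sampling extracts $n_d$ draws from $P^y$ after an expected $n_dB/\delta$ trials. By Markov's inequality, our observations suffice with probability at least $1-\delta$. So for almost every such $y$,

$$\mathbb E\min_{G\in\mathcal L_d}\|G-P^y\|\le3\delta.\tag{6}$$

*A list of marginals.* Let $Y_1,\dots,Y_m$ be independent with law $\omega\,\mu_{-d}$, where $m=\lceil B/\delta^2\rceil$. The mean of $P^{Y_i}$ is $\mu_d$, and $\int_{\omega>0}f^2/\omega\,d\mu\le B$. Bounding the variance in $L^2(\mu_d)$ gives $\mathbb E\|m^{-1}\sum_iP^{Y_i}-\mu_d\|\le\delta$. Also $\Pr(\omega(Y_i)<\delta)\le\delta$. By (6), the best average $\widehat\mu_d$ of $m$ members of $\mathcal L_d$ satisfies $\mathbb E\|\widehat\mu_d-\mu_d\|\le6\delta$.

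*A list of joint laws.* Put $\widehat\mu=\bigotimes_d\widehat\mu_d$. Let $\mathcal U_d$ consist of the functions $\min\{B,t\,dG/d\widehat\mu_d\}$ with $G\in\mathcal L_d$ and $t\in\delta\mathbb Z\cap[0,B]$. Here $dG/d\widehat\mu_d$ is the density of the absolutely continuous part. Rounding $\omega(y)$ down to $t$ gives

$$\min_{u\in\mathcal U_d}\int|f_{d,y}-u|\,d\widehat\mu_d\le B\|\widehat\mu_d-\mu_d\|+\delta+B\,\mathbb 1\{\omega(y)\ge\delta\}\min_G\|G-P^y\| .$$

The left side is at most $B$. Averaging it over $\widehat\mu_{-d}$ instead of $\mu_{-d}$ therefore costs at most $B\sum_j\|\widehat\mu_j-\mu_j\|$. The resulting average has expectation at most $CB\delta$.

Take $a=s=\epsilon/B$. By Markov's inequality, all $\mathcal U_d$ are $(a,s)$-dictionaries for $\{f\}$ under $\widehat\mu$, except with probability $CB\delta/(as)=C\epsilon$. When they are, Lemma 1(1) produces a list whose best member $g$ has expected $L^1(\widehat\mu)$ error at most $2^Da+8^{D-1}Bs\le C\epsilon$. Furthermore $\|f\widehat\mu-P\|\le B\|\widehat\mu-\mu\|$. Normalizing $g\widehat\mu$ at most doubles its error; if it has zero mass, use $\widehat\mu$.

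Perform this construction for every choice of the averages $\widehat\mu_d$. We obtain $N$ distributions, with $\log N\le(B/\epsilon)^C\prod_dn_d$, the best of which has expected error $C\epsilon$. Given $n$ fresh observations, the minimum distance rule has expected error at most three times the best error plus $C\sqrt{\log(2N)/n}$ [10]. Taking $n=\lceil\epsilon^{-2}\log(2N)\rceil$ completes the proof. ∎

## D Proof of Theorem 3

We may assume that $n$ is large. Write $f=f^*$, and let $\ell\le C\log n$ be the number of dyadic levels. Note that $\kappa_n\ge n'^{-1/2}$.

We use the Remez inequality [6]: if $p\in\Pi_r$ and $R\subseteq Q$ has $|R|\ge|Q|/4$, then

$$\|p\|_Q:=\sup_Q|p|\le C\sup_R|p|.\tag{7}$$

Let $\eta_Q(a)$ be the sum over the axes of the fraction of segments through $Q$ that are $a$-bad. By the definition of $k$, the cubes of side $1/m$ satisfy

$$\sum_Q|Q|\,\eta_Q(a)\le Dk(a)/m.\tag{8}$$

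**Lemma 2.** *For each $Q$ and $a$, some $p\in\Pi_r$ satisfies $|f-p|\le C_0a$ outside a fraction $C_0\eta_Q(a)$ of $Q$.*

*Proof.* Rescale so that $Q=I^D$. For each axis $d$ and $i=0,\dots,r$, draw $z_{d,i}$ independently and uniformly from $[\frac{2i}{2r+1},\frac{2i+1}{2r+1}]$. Let $\Lambda_d$ be Lagrange interpolation along axis $d$ at these nodes. The nodes are separated, so the interpolation weights are bounded by a constant. With $p=\Lambda_1\cdots\Lambda_Df$,

$$f-p=\sum_d\Lambda_1\cdots\Lambda_{d-1}(f-\Lambda_df).$$

Take $x$ uniform. The $d$th term at $x$ involves only the lines along axis $d$ at the positions $(z_{1,i_1},\dots,z_{d-1,i_{d-1}},x_{d+1},\dots,x_D)$. If none of them is $a$-bad, the term is almost surely at most $Ca$ in absolute value, because $\Lambda_d$ reproduces polynomials of degree $r$.

There are boundedly many positions, each with a bounded probability density. So some line is bad with probability at most $C\eta_Q(a)$. Fix nodes for which the exceptional set of $x$ has at most its average measure. ∎

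**Lemma 3.** *For each power of two $m\le M$ there is a function $f_m$, equal to a member of $\Pi_r$ on each cube of side $1/m$, such that $|f_m|\le C$ and*

$$\rho_{Ca}(f,f_m)\le Ck(a)/m\qquad\text{for all }a\ge1/n.$$

*Proof.* By rounding up, it suffices to treat $a\in\{2^i/n:i\ge0\}$. Let $a_Q\le2B$ be the least such value with $C_0\eta_Q(a_Q)\le1/4$. On $Q$, let $f_m$ be the polynomial of Lemma 2 at $a_Q$. It is bounded by (7).

If $a\ge a_Q$, the polynomial of Lemma 2 at $a$ is within $2C_0a$ of $f_m$ on half of $Q$. By (7), it is within $Ca$ on all of $Q$. Hence $|f-f_m|\le Ca$ outside a fraction $4C_0\eta_Q(a)$ of $Q$. If $a<a_Q$, this fraction exceeds one, so the statement still holds. Now sum over $Q$ using (8). ∎

**Step 1: a good candidate.** On a cube of side $1/m$ put $q_Q=f_m-f_{m/2}$, with $f_{1/2}=0$. Then $f_M=\sum_Qq_Q\mathbb 1_Q$. Put $\tau_m=\sigma_Q/|Q|=\sqrt{m^D/n'}\le1$. Form $g$ by keeping only the terms with $\|q_Q\|_Q>\tau_m$. Then

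$$\|f-g\|_1+\operatorname{pen}(g)\le\|f-f_M\|_1+\sum_Q|Q|\min\{\|q_Q\|_Q,\tau_m\}.$$

For $m\ge2$ and $a\ge1/n$, Lemma 3 and (7) show that the cubes of side $1/m$ with $\|q_Q\|_Q>Ca$ have total volume at most $Ck(a)/m$. So this level contributes at most

$$\frac Cn+C\int_0^{\tau_m}\min\{1,k(a)/m\}\,da\le C\kappa_n,$$

because $a\le\tau_m$ means $m\ge(n'a^2)^{1/D}$. The root contributes at most $\tau_1\le\kappa_n$. Similarly, Lemma 3 and $M\ge n'^{1/D}/2$ give $\|f-f_M\|_1\le C\kappa_n$.

The coefficients of each $q_Q$ are at most $CM^{rD}\le n^{r+1}$ in absolute value. Rounding them changes $g$ by at most $C\ell/n$. Thus some candidate satisfies

$$\|f-g\|_1+\operatorname{pen}(g)\le C\ell\kappa_n.\tag{9}$$

**Step 2: its cost is small.** Since $\sigma_Q\le|Q|$, Bernstein's inequality gives

$$\Pr\Big(\Big|\int_Qe_{Q,\nu}\,d(P_n-P)\Big|>\sigma_Q\Big)\le2\exp\Big(-\frac{\log^2n}{2B+1}\Big).$$

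With probability at least $1-1/n$, none of these $O(n)$ events occurs. Then $\Delta_Q(g)\le\sigma_Q+\int_Q|f-g|$ for all $Q$. By (9),

$$\Phi(\widehat g)\le\Phi(g)\le\operatorname{pen}(g)+\ell\|f-g\|_1\le C\ell^2\kappa_n.\tag{10}$$

**Step 3: candidates of small cost are close.** Put $u=\widehat g-g$. Let $\mathcal S$ be the set of cubes used by either candidate, and let $\xi_Q=\max_\nu|\int_Qe_{Q,\nu}u|$. For a cube $Q$, let $Q_1,Q_2,\dots$ be the maximal members of $\mathcal S$ strictly inside it. Call $Q$ *crowded* if they cover more than half of it.

Visit cubes recursively, starting from $I^D$. From a crowded cube, visit its $2^D$ children. From any other cube, visit the $Q_i$. Let $\mathcal V$ be the set of visited cubes. The sets $R=Q\setminus\bigcup_iQ_i$, for uncrowded $Q\in\mathcal V$, partition $I^D$.

On such a set $R$, the function $u$ equals a polynomial $p\in\Pi_r$. Since $|R|\ge|Q|/2$, (7) gives $\int_Rp^2\ge c|Q|\|p\|_Q^2$. If $p\ne0$, put $v=p/\|p\|_Q$. It has bounded coefficients in the local monomials of $Q$ and of each $Q_i$. Hence

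$$\int_R|u|\le C\int_Ruv=C\Big(\int_Quv-\sum_i\int_{Q_i}uv\Big)\le C\Big(\xi_Q+\sum_i\xi_{Q_i}\Big).$$

Each visited cube appears at most twice when we sum over $R$. Using $\xi_Q\le\Delta_Q(g)+\Delta_Q(\widehat g)$, we obtain

$$\|u\|_1\le C\Big(\Phi(g)+\Phi(\widehat g)+\sum_{Q\in\mathcal V}\sigma_Q\Big).$$

Every visited cube is the root, a member of $\mathcal S$, or a child of a crowded cube. A crowded cube satisfies $\sigma_Q\le\sqrt2\sum_i\sigma_{Q_i}$, and cubes of one level are disjoint. Therefore

$$\sum_{Q\in\mathcal V}\sigma_Q\le n'^{-1/2}+C\ell\,\big(\operatorname{pen}(g)+\operatorname{pen}(\widehat g)\big).$$

By (9) and (10), $\|\widehat g-f\|_1\le C\ell^3\kappa_n$. Taking the positive part and normalizing at most doubles this error. The exceptional event contributes at most $2/n$. ∎

## E Proof of Theorem 4

**Part 1.** If all entropies are finite, then $s_n(a)\to0$ for each $a$, and $\varepsilon_n\to0$ by bounded convergence.

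If $\mathcal F$ is totally bounded in $L^1$, finitely many step functions on grids approximate it to within $as$. Their sections form $(a,s)$-dictionaries. So an infinite sectional entropy implies that $\mathcal F$ contains an infinite sequence $f_i$ with pairwise distances at least some $\delta>0$.

For any estimator, the events $A_i=\{\|\widehat f-f_i\|_1<\delta/2\}$ are disjoint. The probability of $A_i$ under $f_i$ is at most $B^n\lambda^{\otimes n}(A_i)$, which tends to zero as $i\to\infty$. Hence $\mathcal R_n(\mathcal F)\ge\delta/2$ for every $n$.

**Part 2.** We use Assouad's lemma [23] in the following form. Suppose $\mathcal F$ contains $f_0+\sum_i\pm\chi_i$ for all choices of signs, where the $\chi_i$ have disjoint supports and $\int\chi_i^2/f_0\le1/(8n)$. Then

$$\mathcal R_n(\mathcal F)\ge\tfrac12\sum_i\|\chi_i\|_1.\tag{11}$$

Indeed, changing one sign gives squared Hellinger distance at most $1/(4n)$, so the two sample laws are within total variation $1/2$.

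For $a\in\{2^{-i}B:i\ge0\}$ and $s\in\{2^{-j}:j\ge1\}$, define a class $\mathcal F_{a,s}$ as follows. Divide $I^D$ into cubes of side $s$. Call a cube *active* if its indices sum to zero modulo $1/s$. The active cubes have total volume $s$, and each axis-parallel line meets exactly one.

Divide each active cube into $k_1\times\cdots\times k_D$ boxes, where $k_d=\lfloor h_d(a,s)/4\rfloor\ge h_d(a,s)/8$. Put $\theta=8^{-D}/B$. On the $i$th box, let $\chi_i$ equal $\theta a$ on one half and $-\theta a$ on the other, the halves being taken along axis 1. Let $\mathcal F_{a,s}=\{1+\sum_i\pm\chi_i\}$, and let $\mathcal F$ be the union of these classes.

Along axis $d$, the class $\mathcal F_{a,s}$ has at most $2^{k_d}/s\le e^{h_d(a,s)/2}$ distinct sections. Fix a scale $(a',s')$. The constant function $1$ is a dictionary for every class with $a\le a'$ or $s\le s'$. At most $B/(a's')$ classes remain. Thus

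$$H_d(a',s')\le1+\log\frac{2B}{a's'}+\frac{h_d(a',s')}2\le h_d(a',s').$$

If $s<\bar s_n(a)$, then $\prod_dh_d(a,s)>na^2s^D$. Each box then has volume at most $8^D/(na^2)$, so (11) gives $\mathcal R_n\ge\theta as/2$. Rounding $a$ and $\bar s_n(a)$ down to dyadic values yields $\mathcal R_n\ge cS$, where $S=\sup_aa\,\bar s_n(a)\ge n^{-1/2}$. Finally, $\bar\varepsilon_n\le n^{-1/2}+S\log(B\sqrt n)$. ∎

## F Proof of Theorem 5

**Upper bounds.** By Theorem 3 it suffices to bound $k(a)$ and integrate.

For piecewise polynomials, $k(a)\le K$. For piecewise Hölder sections, an interval of length $1/m$ without a breakpoint can be $a$-bad only if $m\le(CL/a)^{1/\beta}$. Hence $k(a)=O(a^{-1/\beta})$.

For a log-concave section $\varphi$ we show that $O(\sqrt{B/a})$ intervals are $a$-bad. The section is unimodal, so by symmetry we treat its nondecreasing part. Split this part into the bands $\{b/2<\varphi\le b\}$ with $b=2^{-i}B>a$, and a remainder on which $\varphi\le a$. Intervals inside the remainder are not bad. Only $O(1+\log(B/a))$ intervals meet the endpoints of bands.

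Within one band, let $\delta_1\ge\delta_2\ge\cdots$ be the increments of $\log\varphi$ over successive intervals. They sum to at most $1$, so $\delta_t\le1/t$. On interval $t\ge2$, concavity puts $\log\varphi$ within $\delta_{t-1}-\delta_t$ of its chord. The exponential of the chord is within $b\delta_t^2$ of an affine function. So $\varphi$ has affine approximation error at most $b(\delta_{t-1}-\delta_t+\delta_t^2)$ on that interval.

These errors sum to at most $2b/t_0$ over $t>t_0$. The band therefore has at most $t_0+2b/(at_0)$ bad intervals. Taking $t_0=\lceil\sqrt{b/a}\rceil$ and summing over the bands proves the claim.

**The lower bound $n^{-1/D}$.** Take $m=\max\{6,\lceil(16n)^{1/D}\rceil\}$ and $t=\lfloor m/2\rfloor$. Index the cubes of side $1/m$ by $\{0,\dots,m-1\}^D$. Pair the cubes with index sum $t$, discarding one if necessary. There are at least $cm^{D-1}$ pairs.

Consider the uniform density on the union of all cubes with index sum above $t$ and one cube from each pair. This set has volume at least $1/2$, independent of the choices. Every section is a multiple of the indicator of an interval, so these densities belong to all three classes. They have the form required by (11), with $\int\chi_i^2/f_0\le2m^{-D}$ and $\|\chi_i\|_1\ge m^{-D}$. Hence $\mathcal R_n\ge c/m$.

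**The lower bound $n^{-\beta/(2\beta+D)}$.** Take $m=\lceil n^{1/(2\beta+D)}\rceil$ and $\chi_i(x)=\theta m^{-\beta}\chi(mx-i)$ for $i\in\{0,\dots,m-1\}^D$. Here $\chi\ne0$ is smooth, has integral zero, and is supported in $(0,1)^D$.

For the Hölder class take $f_0=1$. For the log-concave class take $\beta=2$ and $f_0\propto1-|x|^2/(4D)$. If $\theta$ is a small constant, the densities $f_0+\sum_i\pm\chi_i$ are bounded by $2$. They are $\beta$-Hölder with constant $L$ in the first case. They are positive and concave, hence log-concave, in the second. The condition of (11) holds, and it gives $\mathcal R_n=\Omega(m^{-\beta})$. ∎
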